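# Finite Sample Confidence Intervals for the Maximum Score Estimand in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sample tests are available for Manski's (1975, 1985) binary response model, but inverting them for a single coefficient requires a search that grows exponentially with the number of covariates. This paper constructs confidence intervals whose computation is polynomial in both the sample size and the number of covariates. They cover all linear combinations of the coefficients simultaneously, at every sample size, under the conditional median restriction and independence of the error signs. When the latent variable has linear conditional quantiles and a density bounded above and below, the intervals are nearly optimal for every configuration of the covariates. They match the bound set by infeasible likelihood ratio tests, up to a factor in the sample size that is polynomial in the dimension and in $\log n$. No support, rank or identification condition is needed for this. With heteroskedasticity of unknown form and a well spread covariate, the intervals have the optimal cube-root length up to a logarithm.

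**JEL classification:** C12, C14, C25, C63.

**Keywords:** Finite sample inference, Maximum score, Partial identification, Subvector inference, Computational complexity.

## 1 Introduction

Manski (1975, 1985) studied the binary response model

$$
Y=1\{X\beta+U\ge 0\},\qquad \operatorname{median}(U\mid X)=0,
$$

in which $X$ is a row vector of $K$ covariates and the error distribution is otherwise unrestricted. Two difficulties have limited its use. The first is inference. The maximum score estimator converges at the cube-root rate to a nonstandard limit (Kim and Pollard, 1990), so asymptotic methods rely on smoothing or modified resampling (Horowitz, 1992; Cattaneo, Jansson, and Nagasawa, 2020). With discrete covariates $\beta$ is typically only partially identified (Komarova, 2013). The second difficulty is computation. Maximizing the score is NP-hard when $K$ is part of the input (Johnson and Preparata, 1978).

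Rosen and Ura (2025) addressed the first difficulty. They gave a test of $\beta=b$ that controls size conditional on any $n$ covariate vectors, and they introduced the *finite sample identified set* $\mathcal B_n^*$ to describe what such a test can detect. Their statistic is a maximum over the cells of a hyperplane arrangement, of which there can be order $n^{K-1}$. An interval for one coefficient requires a further search over these cells. They also raise the question of optimal inference when point identification is not guaranteed.

This paper treats computation and optimality together. For any linear combination $r\beta$ we construct, in polynomial time, an interval $CI(r)$ that is valid under Rosen and Ura's assumptions. To describe its length, let $\theta_i=2\mathbb P(Y_i=1\mid X_1,\dots,X_n)-1$ and

$$
V_2(b)=\sum_{i=1}^n\theta_i^2\,1\{\theta_iX_ib\le 0\}.
$$

This function vanishes exactly on $\mathcal B_n^*$. No valid test can reliably reject a value $b$ with $V_2(b)\le1$, even if the test is built with knowledge of the true distribution. Our main result is that, with probability at least $1-\alpha$, the interval contains the projection of $\mathcal B_n^*$ and extends no further than the projection of

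$$
\{b:\ V_2(b)\le C\kappa^{11}J^7\log^6(3n/\alpha)\},
$$

apart from a numerical tolerance. This holds for every covariate configuration. The bound on length assumes that the conditional quantiles of $X\beta+U$ are linear in $J$ known regressors, and $\kappa$ bounds a ratio of conditional densities. Independent errors with an unknown distribution are a special case, with $J=K+1$. Coverage does not depend on this assumption.

The argument has two parts. The first shows that *any* sufficiently violated moment inequality at the center of an ellipsoid yields a linear cut that removes part of the ellipsoid and retains $\beta$. A polynomial number of pointwise tests can therefore exclude an entire polytope of parameter values, although the set of accepted values need not be convex. The second part finds the violated inequalities. Repeated least squares divides the sample into a small number of groups, within each of which every $\theta_i$ is determined up to a constant factor. The observations left over carry only a polylogarithmic amount of information.

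Several ingredients come from the literature on learning halfspaces. The closest work is Chen, Koehler, Moitra, and Yau (2020), who build on Cohen (1997) to obtain cutting planes from reweighted data, and who use disagreement regions to convert any classifier into an almost equally accurate halfspace. Reweightings as certificates also appear in Diakonikolas, Kontonis, Tzamos, and Zarifis (2020b). Measuring noise in the geometry of the current search region appears in Feldman, Guzmán, and Vempala (2017). These methods find one good parameter value, whereas a confidence interval must exclude all values beyond its endpoints. Our regression step is level set boosting, as in Kalai (2004, 2007) and Globus-Harris, Harrison, Kearns, Roth, and Sorrell (2023). Discarding outliers and recursing on unresolved points follows Blum, Frieze, Kannan, and Vempala (1998). We combine these devices to turn average accuracy into accuracy at individual observations.

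Within econometrics, Horowitz and Lee (2025) obtain confidence bounds by linear programming. They impose a sign constraint for each covariate cell whose own confidence interval excludes zero, which calls for many observations per cell. Takatsu and Kuchibhotla (2025) construct confidence sets by sample splitting, and these sets can be nonconvex. Liu, Liu, Sasaki, and Wan (2026) obtain asymptotic inference from a concave surrogate score under restrictions on the covariate distribution. We know of no earlier procedure for this model that combines finite sample coverage, polynomial running time and a near-optimal length guarantee for arbitrary covariates. The polynomials here are large, so the results establish what is achievable and do not amount to a procedure tuned for applications.

Section 2 sets out the model. Section 3 constructs the intervals and establishes coverage. Section 4 bounds their length, and Section 5 gives lower bounds for all valid procedures. Section 6 concludes. Proofs are collected in the Appendix. Probabilities are conditional on $X_1,\dots,X_n$ throughout, and $C$ denotes a universal constant.

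## 2 Model and Moment Restrictions

### 2.1 Model

The first two assumptions are those of Rosen and Ura (2025), whose results we cite by their numbers in the arXiv version.

**Assumption 1.** For some $\beta$ in a known set $\mathcal B$, $Y_i=1\{X_i\beta+U_i\ge0\}$ for $i=1,\dots,n$. The indicators $1\{U_i\ge0\}$ are independent and have mean $1/2$.

**Assumption 2.** $U_1,\dots,U_n$ are independent.

We take $K\ge2$ and normalize $\beta_1=1$. If the sign of $\beta_1$ is unknown, the procedure can be run for each sign and the union reported. The parameter space $\mathcal B$ is a bounded polytope, such as a box, with nonempty interior in the hyperplane $\{b:b_1=1\}$. Interiors, ellipsoids and volumes refer to this hyperplane, whose dimension is $d=K-1$.

The covariates, the inequalities defining $\mathcal B$ and all other inputs are rational. *Polynomial time* means polynomial in the total number of input bits. Observations with $X_i=0$ are discarded. We write

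$$
y_i=2Y_i-1,\qquad \theta_i=\mathbb E[y_i],\qquad \ell=\lceil\log_2(2n+1)\rceil .
$$

### 2.2 Distance from the Finite Sample Identified Set

By Theorem 1 of Rosen and Ura (2025),

$$
\mathcal B_n^*=\{b\in\mathcal B:\ \theta_iX_ib>0\text{ whenever }\theta_i\ne0\},
$$

and this set contains $\beta$. We measure violations of its inequalities by

$$
V_k(b)=\sum_{i=1}^n|\theta_i|^k\,1\{\theta_iX_ib\le0\},\qquad k=1,2.
$$

The measure $Q(b)$ in Rosen and Ura's power bound lies between $V_1(b)/(2n)$ and $V_1(b)/n$. Also $V_1(b)\le\sqrt{nV_2(b)}$.

For a row vector $r$ and $\rho\ge0$, let $I(r,\rho)$ be the smallest closed interval containing $\{rb:b\in\mathcal B,\ V_2(b)\le\rho\}$. Thus $I(r,0)$ is the closure of the projection of $\mathcal B_n^*$.

### 2.3 Instruments

An *instrument at $c$* is a nonzero vector $a\in\{-1,0,1\}^n$ with $a_iX_ic\le0$ for all $i$. Let $|a|$ be the number of its nonzero entries. If $\beta=c$, then $\mathbb E\sum_ia_iy_i\le0$. In place of a maximum over all instruments in a large class, we let an algorithm propose a few.

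**Definition 1.** A *search* is a polynomial time algorithm that takes the data and a point $c\in\mathcal B$ and returns a list of pairs $(a,m)$. Each $a$ is an instrument at $c$ belonging to $\mathcal A_m$. Here $\mathcal A_1,\mathcal A_2,\dots$ are collections that depend only on the covariates and satisfy $|\mathcal A_m|\le2^m$.

The integer $m$ bounds the number of bits of information about the outcomes used to select $a$. For $\alpha\in(0,1)$ define

$$
z_m=2+\Big\lceil\big(4m+8K^2\ell+2\lceil\log_2(4/\alpha)\rceil\big)^{1/2}\Big\rceil,\qquad \Lambda_m=3K^2z_m .
$$

A point $c\in\mathcal B$ is *accepted* if every pair returned at $c$ satisfies

$$
\sum_ia_iy_i\le\Lambda_m\sqrt{|a|}. \tag{2.1}
$$

## 3 Inference Based on Cutting Planes

We use the shallow-cut ellipsoid method in the following form (Grötschel, Lovász, and Schrijver, 1988, Theorem 3.3.9 and its proof; the case $d=1$ is elementary).

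> The method starts from a ball containing $\mathcal B$. Let $E$ be the current ellipsoid and $c$ its center. A *cut* consists of a nonconstant rational affine function $G$ and a point $c'\in c+(E-c)/K$. Given a cut, the method replaces $E$ by an ellipsoid containing $\{b\in E:G(b)\ge G(c')\}$. Whatever the cuts, the volume falls below a prescribed $v_0$ in a number of steps polynomial in $K$, $\log(1/v_0)$ and the logarithm of the initial radius. Each step takes polynomial time, and all ellipsoids have rational descriptions of polynomial length.

Suppose (2.1) fails for $(a,m)$ at the center $c$ of $E$. Any function $\sum_ig_iy_iX_ib$ with fixed weights $g_i\ge0$ is linear in $b$ and has nonnegative mean at $\beta$. The weights $g_i=|a_i|/|X_ic|$ would reproduce the violation at $c$, but they produce unbounded noise when some $X_ic$ is near zero. We therefore move slightly away from the center.

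Let $\Sigma$ be the shape matrix of $E$. Rounding up the square roots in its $LDL'$ factorization gives a rational matrix $B$ with $\Sigma\preceq BB'\preceq4\Sigma$. Add a zero first row to $B$, so that it is $K\times d$. Define the *probes* $c_1,\dots,c_{2d}$ as the points

$$
c\pm\frac{1}{2K}B_{\cdot k},\qquad k=1,\dots,d.
$$

They lie in $c+(E-c)/K$. Assign each $i$ with $a_i\ne0$ to the first probe that maximizes $-a_iX_ic_j$, and let $A_j$ be the set assigned to $c_j$. Then

$$
-a_iX_ic_j=|X_ic|+\frac{\|X_iB\|_\infty}{2K}>0\qquad\text{for } i\in A_j. \tag{3.1}
$$

Positivity holds because $X_i\neq0$ and because $c$ and the columns of $B$ span $\mathbb R^K$. Among the nonempty sets, choose $A_j$ to maximize $|A_j|^{-1/2}\sum_{i\in A_j}a_iy_i$, and put

$$
G(b)=\sum_{i\in A_j}\frac{y_iX_ib}{|X_ic_j|}. \tag{3.2}
$$

**Lemma 1.** *Fix any search.*

*(i) Under Assumption 1, with probability at least $1-\alpha/2$, every pair $(G,c_j)$ constructed in this way satisfies $G(b)>G(c_j)$ for all $b\in E$ such that $(X_i\beta)(X_ib)\ge0$ for every $i$.*

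*(ii) Under Assumptions 1 and 2, with probability at least $1-\alpha/2$, the same holds with $\theta_i$ in place of $X_i\beta$, and in addition*

$$
\Big|\sum_ia_i(y_i-\theta_i)\Big|\le z_m\sqrt{|a|}\qquad\text{for all } m\text{ and } a\in\mathcal A_m. \tag{3.3}
$$

Now let $\mathcal P\subseteq\mathcal B$ be a rational polytope with nonempty interior, and consider $H_0:\beta\in\mathcal P$. Suppose some of the inequalities $\pm X_ib\ge0$ are added to those of $\mathcal P$. If the resulting polytope has nonempty interior, it contains a nondegenerate simplex whose vertices have polynomial encoding length. We can therefore fix a number $v_0>0$ below the volume of every such polytope, with $\log(1/v_0)$ polynomial in the input length.

The test runs the ellipsoid method as follows.

1. If the center $c$ is outside $\mathcal P$, cut at $c$ with a violated inequality of $\mathcal P$.
2. If $c\in\mathcal P$ is accepted, stop and return $c$.
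3. If $c\in\mathcal P$ is not accepted, cut with $(G,c_j)$ from (3.2).
4. Reject $\mathcal P$ if $G$ is constant on $\{b_1=1\}$ or if the volume falls below $v_0$.

To compute $CI(r)$, fix a tolerance $\eta>0$ and first test $\mathcal B$. If it is rejected, report the empty set. Otherwise let $c_0$ be the point returned, and bisect $[rc_0,\max_{b\in\mathcal B}rb]$. At a midpoint $s$, test $\mathcal B\cap\{rb\ge s\}$. Keep the lower half if this polytope is rejected and the upper half otherwise. When the length is at most $\eta$, the right end is the upper limit of $CI(r)$. The lower limit is found symmetrically.

**Theorem 1.** *For any search, $CI(r)$ is computed in polynomial time and has the following properties.*

*(i) Under Assumption 1, $\mathbb P\big(r\beta\in CI(r)\text{ for all }r\big)\ge1-\alpha$.*

*(ii) Under Assumptions 1 and 2, $I(r,0)\subseteq CI(r)$ for all $r$ on the event of Lemma 1(ii).*

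*(iii) For every data set, $CI(r)$ is empty or is contained in $[rc^--\eta,\ rc^++\eta]$ for two accepted points $c^-$ and $c^+$.*

Part (i) means that a poor search cannot harm coverage. This contrasts with inverting a test by local optimization, where a missed region of accepted values makes the interval too short. Part (iii) reduces the study of length to the study of pointwise power.

## 4 Length of the Intervals

### 4.1 Arbitrary Covariates

Let $W_i$ be a known $J$-dimensional row vector of functions of the covariates. It includes a constant and the components of $X_i$.

**Assumption 3.** There is $\kappa\ge1$ such that, for every $\lambda\in[\min_i\theta_i,\max_i\theta_i]$, there are $\delta\in\mathbb R^J$ and $k_1,\dots,k_n\in[1,\kappa]$ with

$$
\theta_i-\lambda=k_i\,W_i\delta,\qquad i=1,\dots,n.
$$

This is a linear quantile model for the latent variable, as in Kordas (2006). To see the connection, put $\tau=(1-\lambda)/2$. If $X_i\beta+U_i$ has density $g_i$ and $\tau$-quantile $W_i\delta_\tau$, then

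$$
\theta_i-\lambda=2\int_0^{W_i\delta_\tau}g_i(u)\,du .
$$

Assumption 3 therefore holds if, for some $g_0>0$, the densities lie in $[g_0,\kappa g_0]$ on these ranges of integration.

For identically distributed errors one can take $W_i=(1,X_i)$. Then $\kappa$ is the ratio of the largest to the smallest error density on the interval spanned by the values $-X_i\beta$. The assumption also covers $U_i=\sigma_i\varepsilon_i$, with identically distributed $\varepsilon_i$ and an unknown positive scale $\sigma_i$ that is linear in $W_i$. The heteroskedastic design of Horowitz (1992) has this form, with $W_i$ the monomials of degree at most four. The covariates may be discrete or collinear, and no covariate value needs to be repeated.

For a set $A$ of observations, let $\|\cdot\|_A$ be the Euclidean norm over $A$ and let $\bar y_A,\bar\theta_A$ be averages over $A$. Let $\Pi_A$ be the least squares projection on the regressors $W$ within $A$. Its diagonal entries $h_{i,A}$ are the leverages.

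**Lemma 2.** *Under Assumption 3, for every nonempty $A$ and every $i\in A$,*

$$
\|\theta-\bar\theta_A\|_A\le\sqrt\kappa\,\|\Pi_A\theta-\bar\theta_A\|_A,
\qquad
|\theta_i-\bar\theta_A|\le\kappa\sqrt{h_{i,A}}\,\|\theta-\bar\theta_A\|_A .
$$

By the first inequality, a linear probability model detects variation in $\theta$ on any subsample. By the second, small average variation implies small variation at every point of low leverage.

The following procedure uses both facts. For an integer $\kappa\ge1$, set

$$
\gamma=1/\lceil12\kappa^{3/2}J^{1/2}\rceil,\qquad \epsilon=\gamma/(32\kappa),\qquad R=4\kappa\ell,\qquad T=24\ell .
$$

Consider the grid consisting of $0$ and the points $\pm(1+\epsilon)^{-j}$, for $j=0,1,\dots$ up to the first $j$ with $(1+\epsilon)^{-j}\le1/n$. Let $M$ be its size, and let $\psi$ round a real number toward zero to this grid. Put

$$
H=2TRMJ\lceil\log_2(2nM+1)\rceil,\qquad
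\nu=2\Big\lceil\big(2H+6J+2\lceil\log_2(2/\alpha)\rceil\big)^{1/2}\Big\rceil .
$$

Starting from $S=\{1,\dots,n\}$, perform $T$ rounds of the following steps.

1. Begin with the partition of $S$ into one cell. Regress $y$ on $W$ within each cell to obtain fitted values $\hat y$, and replace the partition by the level sets of $\psi(\hat y)$ in $S$. Do this $R$ times.
2. Call a cell $A$ of the final partition *flat* if
$$
\max\{\|\Pi_Ay-\bar y_A\|_A,\ \nu\}\le\gamma|\bar y_A|\sqrt{|A|}.
$$
3. For each flat cell $A$, record its *core* $\{i\in A:h_{i,A}\le2J/|A|\}$ and its *level* $\bar y_A$. Remove the cores from $S$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let Assumption 3 hold with the value of $\kappa$ used in the procedure. With probability at least $1-\alpha/2$:*

*(i) every observation $i$ in a core of level $\lambda$ satisfies $1/2\le\theta_i/\lambda\le3/2$;*

*(ii) the observations in no core satisfy $\sum\theta_i^2\le16\omega^2$, where $\omega=28\kappa\sqrt M\,\nu/\gamma$.*

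The *core search* runs this procedure for every power of two $\kappa\le2n$. At a point $c$ it returns, for each core with level of sign $s$, the instrument

$$
a_i=s\,1\{i\text{ is in the core and } sX_ic\le0\},\qquad m=H+(K+1)\ell+1,
$$

provided $a\neq0$. It does not need the true value of $\kappa$.

**Theorem 2.** *The core search satisfies Definition 1, so its intervals have the coverage of Theorem 1(i) under Assumption 1 alone. Suppose Assumptions 2 and 3 also hold, and let*

$$
\rho_n=C\kappa^{11}J^7\log^6(3n/\alpha).
$$

*Then for every configuration of the covariates, with probability at least $1-\alpha$, all accepted points satisfy $V_2(c)\le\rho_n$ and*

$$
I(r,0)\subseteq CI(r)\subseteq I(r,\rho_n)+[-\eta,\eta]\qquad\text{for all } r .
$$

In particular, accepted points satisfy $Q(c)\le\sqrt{\rho_n/n}$. For fixed $J$ and $\kappa$, this is the order of the power guarantee in Corollary 2 of Rosen and Ura (2025), up to logarithms. If the covariates are discrete and $\sum\theta_i^2>\rho_n$ within every covariate cell where $\theta_i\neq0$, then $I(r,\rho_n)=I(r,0)$. The interval then recovers the projection of the finite sample identified set to within $\eta$.

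### 4.2 Heteroskedasticity of Unknown Form

One should not expect Theorem 2 to hold when both the covariates and the heteroskedasticity are unrestricted. The model then includes the problem of learning halfspaces with Massart noise. Diakonikolas, Kane, Manurangsi, and Ren (2022) show that no polynomial time algorithm attains near-optimal classification error in that problem, assuming that learning with errors is subexponentially hard. The next result shows that once a good point estimate is available, inference presents no further computational obstacle.

Suppose we have a list, of polynomial length, of pilot estimates $v$. They may be computed from the same data by any method. For each one let $s_i=2\cdot1\{X_iv\ge0\}-1$. The *pilot search* returns

$$
a_i=s_i\,1\{s_iX_ic\le0\},\qquad m=2K\ell,
$$

provided $a\ne0$. Write $N(c,v)=|a|$. For this value of $m$ write $z=z_m$ and $\Lambda=\Lambda_m$, so that $\Lambda\le CK^3\sqrt{\log(3n/\alpha)}$.

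**Theorem 3.** *The pilot search satisfies Definition 1. Under Assumptions 1 and 2, on the event of Lemma 1(ii), every accepted point $c$ and every pilot $v$ satisfy*

$$
V_1(c)\le2V_1(v)+2\Lambda\sqrt{N(c,v)} .
$$

Pilots can be computed in polynomial time under a finite sample version of the usual conditions for cube-root convergence. Write $X_i=(X_{i1},Z_i)$ and $S(b,h)=\{i:|X_ib|\le h\}$. Choose units so that $\|Z_i\|\le1$ and $\mathcal B$ has diameter at most one.

**Assumption 4.** For some $\kappa\ge1$:

(i) $|X_i\beta|/\kappa\le|\theta_i|\le\kappa|X_i\beta|$ whenever $|X_i\beta|\le2$;

(ii) for all $b\in\mathcal B$ and $h\in[n^{-1/3},1]$,
$$
|S(b,h)|\le\kappa nh\qquad\text{and}\qquad\sum_{i\in S(b,h)}Z_i'Z_i\succeq\frac{nh}{\kappa}I .
$$

Part (i) lets the error distribution change from one observation to the next, with no smoothness in the covariates. Part (ii) is the sample counterpart of a rank condition on $Z$ and a conditional density of the first covariate that is bounded above and below.

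Let $h$ be the smallest integer power of two with $nh^3\ge z^2$. Run the ellipsoid method, cutting with an inequality of $\mathcal B$ when the center $c$ is outside $\mathcal B$. Otherwise cut at $c$ with

$$
G_c(b)=\sum_{i\in S(c,h)}y_iX_ib .
$$

Stop when $G_c$ is constant or the volume is below $n^{-d}v_0$, where $v_0$ is the threshold for $\mathcal P=\mathcal B$. Use all centers that lay in $\mathcal B$ as pilots. Taking search directions from a band around the current boundary follows Diakonikolas, Kontonis, Tzamos, and Zarifis (2020a).

**Corollary 1.** *With these pilots, $CI(r)$ is computed in polynomial time and is valid under Assumption 1. If Assumptions 2 and 4 also hold, then with probability at least $1-\alpha$, for all $r$,*

$$
\operatorname{length}CI(r)\le C\kappa^6K^2\|r\|\Big(\frac{\log(3n/\alpha)}{n}\Big)^{1/3}+2\eta .
$$

## 5 Likelihood Ratio Bounds

Call an interval $\widetilde{CI}$ for $r\beta$ *valid* if, for the given covariates, its coverage is at least $1-\alpha$ under every distribution satisfying Assumptions 1 and 2. It may take unlimited time to compute, and it may be tailored to the true distribution. The first part of the next theorem uses the least favorable null distribution from Section 4 of Rosen and Ura (2025).

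**Theorem 4.** *(i) Under Assumptions 1 and 2, every valid interval satisfies*

$$
\mathbb P(rb\in\widetilde{CI})\ge1-\sqrt{\alpha e^{V_2(b)}}\qquad\text{for all } b\in\mathcal B .
$$

*Consequently its expected length is at least $(1-2\sqrt{e\alpha})$ times the length of $I(r,1)$.*

*(ii) For every $K\ge5$ and arbitrarily large $n$, there are covariates, a box $\mathcal B$, and a distribution satisfying Assumptions 1–3 with $\kappa=1$, with the following properties. Every $b$ with $b_2\le0$ has $V_2(b)\ge\sqrt{K-2}/3$. Yet every valid interval for $\beta_2$ contains zero with probability at least $(1-\alpha)^2/\sqrt e$.*

Part (i) gives the sense in which Theorem 2 is nearly optimal. Replicating each observation $k$ times, with independent errors, multiplies $V_2$ by $k$ and preserves Assumption 3. We can take $k$ polynomial in $J$, $\kappa$ and $\log(3n/\alpha)$ such that $k\ge\rho_{kn}$. With probability at least $1-\alpha$, our interval from the replicated sample then lies within $\eta$ of the interval $I(r,1)$ of the original sample. For $\alpha\le0.05$, no valid procedure using the original sample has expected length below a fixed fraction of the length of that interval.

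Part (ii) shows that some polynomial dependence of $\rho_n$ on the dimension is necessary, regardless of computation.

Under Assumption 4, $V_2(b)\le\kappa^3n^{2/3}\|b-\beta\|^2\le1$ whenever $\|b-\beta\|\le\kappa^{-3/2}n^{-1/3}$. For interior $\beta$, the rate in Corollary 1 is therefore optimal up to its logarithm.

## 6 Conclusion

Finite sample inference on individual coefficients in Manski's model does not require enumerating a hyperplane arrangement or maximizing the score. Any polynomial time rule that proposes moment inequalities from collections of known size yields valid intervals in polynomial time. Under a linear quantile model with bounded density ratios, a rule based on least squares comes within a polylogarithmic factor of the likelihood ratio bound for every covariate configuration, with polynomial dependence on the dimension.

Three questions remain. The power of the dimension in Theorem 2 is far from the lower bound in Theorem 4(ii). The constant $\kappa$ is large when some choice probabilities are very close to zero or one, so a separate treatment of the tails would be useful. Finally, our critical values come from union bounds and are conservative. Replacing them with simulated Rademacher quantiles would be a natural step toward a practical implementation.

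## Appendix A: Proofs

Two standard facts are used repeatedly.

**Sign counting.** Any $N$ affine functions on $\mathbb R^q$ produce at most $(2N+1)^q$ sign vectors in $\{-,0,+\}^N$. This follows by induction, since the maximal number $f$ satisfies $f(N,q)\le f(N-1,q)+2f(N-1,q-1)$. In particular, $(X_ib)_{i\le n}$ has at most $2^{K\ell}$ sign vectors as $b$ ranges over $\mathbb R^K$.

**Hoeffding's (1963) inequality.** If the $\xi_i$ are independent with mean zero, and each takes values in an interval of length two, then $\mathbb P(\sum_iu_i\xi_i>x\|u\|)\le e^{-x^2/2}$ for every fixed $u$ and $x>0$.

### Proof of Lemma 1

In part (i) let $\xi_i=2\cdot1\{U_i\ge0\}-1$. In part (ii) let $\xi_i=y_i-\theta_i$. Hoeffding's inequality applies in both cases. Put $\Gamma=2K^{3/2}$.

*Step 1: a uniform bound on the noise.* Fix $m$ and $a\in\mathcal A_m$. Consider arbitrary points $c_1,\dots,c_{2d}\in\mathbb R^K$, a resulting nonempty set $A_j$ on which $-a_iX_ic_j>0$, and any $b\in\mathbb R^K$ such that

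$$
u_i=\frac{X_ib}{\Gamma|X_ic_j|}\in[-1,1]\qquad\text{for } i\in A_j .
$$

Given $a$, the set $A_j$ is determined by $j$ and the sign vectors of $(X_i(c_j-c_k))_{i\le n}$ for $k\ne j$. There are at most $2d\cdot2^{(2d-1)K\ell}\le2^{2dK\ell}$ possibilities.

Round each $u_i$ down to a multiple $\tilde u_i$ of $1/n$. Given $a$ and $A_j$, the vector $\tilde u$ is determined by the signs of

$$
X_ib+(k/n)\Gamma a_iX_ic_j,\qquad i\le n,\quad |k|\le n .
$$

These are $n(2n+1)$ linear functions of $(b,c_j)\in\mathbb R^{2K}$, so there are at most $(2n+1)^{4K}\le2^{4K\ell}$ possibilities.

Add to these pairs $(A_j,\tilde u)$ the pair consisting of the support of $a$ and $a$ itself. Each $a$ then gives at most $2^{4K^2\ell}$ pairs $(A,\tilde u)$. For each pair,

$$
\mathbb P\Big(\Big|\sum_{i\in A}\tilde u_i\xi_i\Big|>(z_m-2)\sqrt{|A|}\Big)\le2e^{-(z_m-2)^2/2}\le\frac\alpha2\,2^{-2m-4K^2\ell}.
$$

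Summing over pairs, over $a\in\mathcal A_m$ and over $m\ge1$ gives at most $\alpha/2$. Rounding changes a sum by at most $2$. Hence, with probability at least $1-\alpha/2$, we have $|\sum_ia_i\xi_i|\le z_m\sqrt{|a|}$ and

$$
\Big|\sum_{i\in A_j}u_i\xi_i\Big|\le z_m\sqrt{|A_j|} \tag{A.1}
$$

for all these choices simultaneously. In part (ii) this includes (3.3).

*Step 2: the value of $G$ at $b$.* If $b\in E$, then $b=c+Bx$ with $\|x\|\le1$. By (3.1), for $i\in A_j$,

$$
|X_ib|\le|X_ic|+\sqrt K\,\|X_iB\|_\infty\le\Gamma|X_ic_j| ,
$$

so (A.1) applies.

In part (i), $y_i-\xi_i$ is nonnegative if $X_i\beta>0$, nonpositive if $X_i\beta<0$, and zero if $X_i\beta=0$. In part (ii), $y_i-\xi_i=\theta_i$. In both cases the sign conditions on $b$ imply $y_iX_ib\ge\xi_iX_ib$ for all $i$. Therefore

$$
G(b)\ge-\Gamma z_m\sqrt{|A_j|}.
$$

*Step 3: the value of $G$ at $c_j$.* The sets $A_k$ partition the support of $a$, so $\sum_k\sqrt{|A_k|}\le\sqrt{2K|a|}$. Since (2.1) fails, the chosen set satisfies

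$$
\sum_{i\in A_j}a_iy_i>\frac{\Lambda_m}{\sqrt{2K}}\sqrt{|A_j|}>\Gamma z_m\sqrt{|A_j|}.
$$

By (3.1), $G(c_j)=-\sum_{i\in A_j}a_iy_i$. Thus $G(c_j)<G(b)$. ∎

### Proof of Theorem 1

Each test makes polynomially many calls to the search, at points of polynomial encoding length. The bisection makes polynomially many tests. Every polytope tested has nonempty interior, because each midpoint $s$ is strictly below $\max_{b\in\mathcal B}rb$.

For (i), work on the event of Lemma 1(i), and let $\sigma_i=\operatorname{sgn}(X_i\beta)$ and $b^0=\beta$. For (ii), work on the event of Lemma 1(ii), let $\sigma_i=\operatorname{sgn}(\theta_i)$, and let $b^0$ be any element of $\mathcal B_n^*$. In both cases $\sigma_iX_ib^0>0$ whenever $\sigma_i\ne0$. Hence $b^0$ is an interior point of

$$
\mathcal C=\{b:\sigma_iX_ib\ge0\text{ for all } i\}.
$$

Suppose a tested polytope $\mathcal P$ contains $b^0$. Then $\mathcal C\cap\mathcal P$ has nonempty interior, so its volume exceeds $v_0$. Cuts with inequalities of $\mathcal P$ retain $\mathcal C\cap\mathcal P$. By Lemma 1 so do the cuts (3.2), and none of these is constant. Every ellipsoid therefore contains $\mathcal C\cap\mathcal P$, and $\mathcal P$ is not rejected.

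In particular $\mathcal B$ is not rejected. The upper limit of $CI(r)$ is either $\max_{b\in\mathcal B}rb$ or a value $s$ for which $\mathcal B\cap\{rb\ge s\}$ was rejected. In both cases it is at least $rb^0$. The lower limit is handled in the same way. The events do not depend on $r$ or $b^0$, which proves (i) and (ii).

For (iii), at every stage of the bisection some accepted point $c$ has $rc$ at least as large as the current left end. At termination the right end exceeds the left end by at most $\eta$. The lower limit is symmetric. ∎

### Proof of Lemma 2

Apply Assumption 3 with $\lambda=\bar\theta_A$. On $A$, write $g=\theta-\bar\theta_A$ and $f=W\delta$. If $g=0$ there is nothing to prove. Since $g_i=k_if_i$ with $k_i\in[1,\kappa]$, we have $(g_i-f_i)(\kappa f_i-g_i)\ge0$. Summing over $A$ gives

$$
(\kappa+1)\langle f,g\rangle\ge\|g\|_A^2+\kappa\|f\|_A^2\ge2\sqrt\kappa\,\|f\|_A\|g\|_A .
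$$

Because $f$ and the constants lie in the range of $\Pi_A$,

$$
\|\Pi_A\theta-\bar\theta_A\|_A=\|\Pi_Ag\|_A\ge\frac{\langle f,g\rangle}{\|f\|_A}\ge\frac{\|g\|_A}{\sqrt\kappa}.
$$

For the second claim,

$$
|g_i|\le\kappa|f_i|\le\kappa\sqrt{h_{i,A}}\,\|f\|_A\le\kappa\sqrt{h_{i,A}}\,\|g\|_A .\qquad∎
$$

### Proof of Lemma 3

*Step 1: counting the cells.* As $\delta$ ranges over $\mathbb R^J$, the vector $(\psi(W_i\delta))_{i\le n}$ is determined by the signs of $nM$ affine functions of $\delta$. It therefore takes at most $(2nM+1)^J$ values.

Given the covariates, the cells of a run are determined by at most $TRM$ such vectors and at most $TM$ indicators of flatness. A run contains at most $T(R+1)M$ cells. So all cells that can occur, for any outcomes, belong to a collection that depends only on the covariates and has size at most

$$
(2nM+1)^{JTRM}\cdot2^{TM}\cdot T(R+1)M\le2^H .
$$

*Step 2: the noise.* Let $\xi=y-\theta$. The unit sphere in the range of $\Pi_A$ has a $1/2$-net with at most $5^J$ points, and $\|\Pi_A\xi\|_A$ is at most twice the largest inner product of $\xi$ with a point of the net. Hence $\mathbb P(\|\Pi_A\xi\|_A>\nu)\le5^Je^{-\nu^2/8}\le2^{-H}\alpha/2$.

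With probability at least $1-\alpha/2$, every possible cell thus satisfies $\|\Pi_A\xi\|_A\le\nu$. Work on this event. Since $W$ contains a constant, we also have

$$
\|\Pi_A\xi-\bar\xi_A\|_A\le\nu,\qquad\sqrt{|A|}\,|\bar\xi_A|\le\nu. \tag{A.2}
$$

*Step 3: accuracy of the partition.* Fix a round, with current set $S$. For a partition of $S$ let $e_A=\|\theta-\bar\theta_A\|_A$ and $e=(\sum_Ae_A^2)^{1/2}$. Lemma 2 gives $\|\theta-\Pi_A\theta\|_A^2\le(1-1/\kappa)e_A^2$. There are at most $M$ cells, so

$$
\|\theta-\hat y\|_S\le\Big(1-\frac1{2\kappa}\Big)e+\sqrt M\,\nu .
$$

Truncating $\hat y$ to $[-1,1]$ does not increase the left side and does not change $\psi(\hat y)$. For $|x|\le1$ we have $|\psi(x)-x|\le\epsilon|x|+1/n$. The vector $\psi(\hat y)$ is constant on the cells of the next partition, and $\epsilon\le1/(4\kappa)$. The error $e'$ of that partition therefore satisfies

$$
\begin{aligned}
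e'&\le\|\theta-\psi(\hat y)\|_S\le(1+\epsilon)\|\theta-\hat y\|_S+\epsilon\|\theta\|_S+1\\
&\le\Big(1-\frac1{4\kappa}\Big)e+\epsilon\|\theta\|_S+3\sqrt M\,\nu .
\end{aligned}
$$

Initially $e\le\sqrt n$. After $R=4\kappa\ell$ iterations,

$$
e\le4\kappa\epsilon\|\theta\|_S+13\kappa\sqrt M\,\nu. \tag{A.3}
$$

*Step 4: flat cells.* Write $\mu_A=|\bar y_A|\sqrt{|A|}$. By (A.2), every cell satisfies

$$
\|\theta\|_A\le\mu_A+\nu+e_A. \tag{A.4}
$$

If $A$ is flat, Lemma 2 and (A.2) give $e_A\le2\sqrt\kappa\,\gamma\mu_A$. For $i$ in its core, the second inequality of Lemma 2 gives

$$
|\theta_i-\bar\theta_A|\le\kappa\sqrt{2J/|A|}\;e_A\le2\sqrt2\,\kappa^{3/2}J^{1/2}\gamma\,|\bar y_A|\le|\bar y_A|/4 .
$$

Also $|\bar\theta_A-\bar y_A|\le\nu/\sqrt{|A|}\le|\bar y_A|/4$. This proves (i).

The leverages sum to at most $J$, so the core contains at least half of $A$. By (i), the sum of $\theta_i^2$ over the core is at least $\mu_A^2/8$. By (A.4), $\|\theta\|_A\le3\mu_A/2$. The core therefore carries at least $1/18$ of $\|\theta\|_A^2$.

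*Step 5: progress.* If $A$ is not flat, then (A.2) gives $\gamma\mu_A<e_A+\nu$. By (A.4), $\|\theta\|_A\le2(e_A+\nu)/\gamma$. Using (A.3) and $\epsilon=\gamma/(32\kappa)$, the norm of $\theta$ over all cells that are not flat is at most

$$
\frac2\gamma\big(e+\sqrt M\,\nu\big)\le\frac14\|\theta\|_S+\omega .
$$

If $\|\theta\|_S>4\omega$, this is at most $\|\theta\|_S/2$. The flat cells then carry at least $3/4$ of $\|\theta\|_S^2$, and removing their cores multiplies $\|\theta\|_S^2$ by at most $23/24$.

The norm $\|\theta\|_S$ never increases. If it exceeded $4\omega$ after $T=24\ell$ rounds, its square would be at most $n(23/24)^{24\ell}\le1$, contradicting $\omega\ge1$. This proves (ii). ∎

### Proof of Theorem 2

For $\kappa\le2n$, the numbers $T$, $R$ and $M$ are polynomial in $n$ and $J$. Each regression uses only the original data on a subsample, so the search runs in polynomial time.

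An instrument is determined by a cell, a sign $s$, and the sign vector of $(X_ic)_{i\le n}$. By Step 1 of the preceding proof, which uses no distributional assumption, each value of $\kappa$ gives at most $2^{H+1+K\ell}=2^{m-\ell}$ instruments. At most $\ell$ values of $\kappa$ are used. Thus $|\mathcal A_m|\le2^m$, and Definition 1 holds.

Now let Assumptions 1–3 hold. Since $V_2\le n$, the bound on $V_2$ is trivial unless $\kappa\le n$ and $J\le n$. Round $\kappa$ up to a power of two, which preserves Assumption 3. Work on the intersection of the events of Lemma 1(ii) and Lemma 3 for this $\kappa$. It has probability at least $1-\alpha$.

Let $c$ be accepted, and consider a core with level $\lambda$ of sign $s$. Let $D$ be the set of its members with $sX_ic\le0$. By Lemma 3(i), these are exactly its members with $\theta_iX_ic\le0$. By (2.1) and (3.3),

$$
\tfrac12|\lambda||D|\le\sum_{i\in D}s\theta_i\le2\Lambda_m\sqrt{|D|}.
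$$

Hence $\sum_{i\in D}\theta_i^2\le\frac94\lambda^2|D|\le36\Lambda_m^2$. There are at most $TM$ cores, so Lemma 3(ii) gives

$$
V_2(c)\le36\,TM\Lambda_m^2+16\omega^2 .
$$

Write $L=\log(3n/\alpha)$, and use $\lesssim$ for inequality up to a universal constant. Since $K\le J\le n$ and $\kappa\le2n$,

$$
T\lesssim L,\qquad R\lesssim\kappa L,\qquad M\lesssim\kappa^{5/2}J^{1/2}L,\qquad H+\nu^2\lesssim\kappa^{7/2}J^{3/2}L^4 .
$$

It follows that $\Lambda_m^2\lesssim\kappa^{7/2}J^6L^4$ and $\omega^2\lesssim\kappa^{11}J^3L^5$. Thus $V_2(c)\le\rho_n$. The inclusions follow from Theorem 1(ii) and (iii). ∎

### Proof of Theorem 3

The instrument is determined by the sign vectors of $(X_iv)_{i\le n}$ and $(X_ic)_{i\le n}$. It therefore takes at most $2^{2K\ell}$ values, however $v$ is chosen.

If $s_i\theta_i\ge0$, then $a_i\theta_i=|\theta_i|1\{\theta_iX_ic\le0\}$. If $s_i\theta_i<0$, then $\theta_iX_iv\le0$ and

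$$
a_i\theta_i\ge-|\theta_i|\ge|\theta_i|1\{\theta_iX_ic\le0\}-2|\theta_i| .
$$

Summing gives $\sum_ia_i\theta_i\ge V_1(c)-2V_1(v)$. By (2.1) and (3.3), the left side is at most $2\Lambda\sqrt{N(c,v)}$. ∎

### Proof of Corollary 1

Running time and coverage follow from Theorems 1 and 3. By construction $n^{-1/3}\le h<2(z^2/n)^{1/3}$. Put $\Delta_0=16\kappa^3h$. We may assume $\Delta_0\le1$, since otherwise the length bound follows from the diameter of $\mathcal B$.

Intersections of three halfspaces pick out at most $2^{3(K+1)\ell+3}$ sets of observations, allowing each halfspace to be open or closed. By Hoeffding's inequality and the definition of $z$, with probability at least $1-\alpha/2$ every such set $A$ satisfies

$$
\Big|\sum_{i\in A}(y_i-\theta_i)\Big|\le z\sqrt{|A|}. \tag{A.5}
$$

Work on this event and that of Lemma 1(ii). For $c\in\mathcal B$ write $\Delta=\|c-\beta\|$, $t_i=X_i\beta$ and $w_i=X_i(\beta-c)$. Then $|w_i|\le\Delta\le1$.

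*Step 1: some pilot is within $\Delta_0$ of $\beta$.* Suppose $\Delta\ge\Delta_0$. For $i\in S(c,h)$ we have $|t_i-w_i|\le h$ and $|t_i|\le2$, and so $\theta_iw_i\ge|\theta_i|(|t_i|-h)$. By Assumption 4(i), this is at least $t_i^2/(2\kappa)$ if $|t_i|\ge2h$, and at least $-\kappa h^2$ otherwise. Using $t_i^2\ge w_i^2/2-h^2$, in both cases

$$
\theta_iw_i\ge\frac{t_i^2}{2\kappa}-3\kappa h^2\ge\frac{w_i^2}{4\kappa}-4\kappa h^2 .
$$

Write $w_i=\int_0^\Delta(1\{w_i>u\}-1\{w_i<-u\})\,du$. Then (A.5) and $z^2\le nh^3$ give

$$
\Big|\sum_{i\in S(c,h)}(y_i-\theta_i)w_i\Big|\le2\Delta z\sqrt{\kappa nh}\le2\sqrt\kappa\,\Delta nh^2 .
$$

By Assumption 4(ii),

$$
G_c(\beta)-G_c(c)\ge\frac{nh\Delta^2}{4\kappa^2}-4\kappa^2nh^3-2\sqrt\kappa\,\Delta nh^2>1 .
$$

The last inequality holds because half of the first term is at least $2\kappa\Delta nh^2$, and the other half is at least $32\kappa^4nh^3$.

On the set $\beta+(\mathcal B-\beta)/n\subseteq\mathcal B$, the function $G_c$ differs from $G_c(\beta)$ by at most one. So $G_c$ is nonconstant and the cut retains this set, whose volume exceeds $n^{-d}v_0$. If every center in $\mathcal B$ had $\Delta\ge\Delta_0$, the method could not stop. Hence some pilot satisfies $\|v-\beta\|<\Delta_0$.

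*Step 2: accepted points are close to $\beta$.* Let $c$ be accepted, with $\Delta\ge\Delta_0$. Observations contributing to $V_1(v)$ have $|t_i|\le\Delta_0$, and those contributing to $N(c,v)$ have $|t_i|\le\Delta$. Thus

$$
V_1(v)\le\kappa^2n\Delta_0^2,\qquad N(c,v)\le\kappa n\Delta .
$$

For a lower bound on $V_1(c)$, let $\bar b=(\beta+c)/2$ and $\bar h=\Delta/(8\kappa)\ge n^{-1/3}$. The sum of $w_i^2$ over $S(\bar b,\bar h)$ is at least $n\bar h\Delta^2/\kappa$. Terms with $|w_i|<4\bar h$ contribute at most $n\bar h\Delta^2/(4\kappa)$. So at least $3n\bar h/(4\kappa)$ members of $S(\bar b,\bar h)$ have $|w_i|\ge4\bar h$.

For these observations, $t_i=X_i\bar b+w_i/2$ and $X_ic=X_i\bar b-w_i/2$ have opposite signs, and $\bar h\le|t_i|\le2$. Therefore $V_1(c)\ge3n\bar h^2/(4\kappa^2)\ge n\Delta^2/(100\kappa^4)$. Theorem 3 now gives

$$
\frac{n\Delta^2}{100\kappa^4}\le2\kappa^2n\Delta_0^2+2\Lambda\sqrt{\kappa n\Delta},
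$$

and hence $\Delta\le C\kappa^6(\Lambda^2/n)^{1/3}$. The same bound holds if $\Delta<\Delta_0$. The result follows from Theorem 1(iii) and $\Lambda^2\le CK^6\log(3n/\alpha)$. ∎

### Proof of Theorem 4

We first describe the available null distributions. Let $b\in\mathcal B$, and let $\theta^0\in[-1,1]^n$ satisfy $\theta_i^0X_ib>0$ whenever $\theta^0_i\ne0$. Independently across $i$, let $U_i$ be a Rademacher variable times an independent magnitude, equal to $|X_ib|/2$ with probability $|\theta_i^0|$ and to $|X_ib|+1$ otherwise. Then Assumptions 1 and 2 hold with coefficient $b$, and $\mathbb E[y_i]=\theta_i^0$.

(i) Take $\theta_i^0=\theta_i1\{\theta_iX_ib>0\}$, and let $\mathbb P_0$ be the resulting distribution of the outcomes. Under $\mathbb P_0$, the likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment

$$
\prod_{i:\,\theta_iX_ib\le0}(1+\theta_i^2)\le e^{V_2(b)}.
$$

Validity gives $\mathbb P_0(rb\notin\widetilde{CI})\le\alpha$, and the Cauchy–Schwarz inequality yields the first claim. For the second, apply the first claim to two points with $V_2\le1$ whose projections approach the two ends of $I(r,1)$.

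(ii) Let $k=K-2$, let $N\ge1$ be arbitrary, and let $e_1,\dots,e_k$ be the unit row vectors of $\mathbb R^k$. The sample consists of $N$ copies of each of the $2k$ rows $(0,1,\pm e_j)$. Take $\mathcal B=\{1\}\times[-2,2]^{K-1}$ and $\beta=(1,1,0,\dots,0)'$. Let $\theta_i=\vartheta>0$ for all $i$, where $\vartheta^2=1/(2N\sqrt k+1)\le1/4$. Assumption 3 holds with $\kappa=1$.

If $b_2\le0$, then for each $j$ at least one of the two indices $b_2\pm b_{j+2}$ is nonpositive. Thus $V_2(b)\ge kN\vartheta^2\ge\sqrt k/3$.

For $\sigma\in\{-1,1\}^k$ let $b^\sigma=(1,0,\sigma')'$. Let $\mathbb P_\sigma$ have $\mathbb E[y_i]=2\vartheta$ where $X_ib^\sigma=1$ and $\mathbb E[y_i]=0$ where $X_ib^\sigma=-1$. This is a distribution in the model with second coefficient zero. Its likelihood ratio with respect to $\mathbb P$ is

$$
L_\sigma=\prod_i\Big(1+\vartheta\,X_ib^\sigma\,\frac{y_i-\vartheta}{1-\vartheta^2}\Big).
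$$

Since $2N\vartheta^2/(1-\vartheta^2)=k^{-1/2}$, for any two sign vectors $\sigma$ and $\tilde\sigma$,

$$
\mathbb E[L_\sigma L_{\tilde\sigma}]=\prod_{j=1}^k\Big(1+\frac{\sigma_j\tilde\sigma_j\vartheta^2}{1-\vartheta^2}\Big)^{2N}\le\exp\Big(k^{-1/2}\sum_j\sigma_j\tilde\sigma_j\Big).
$$

The average $\bar L$ of the $L_\sigma$ therefore satisfies $\mathbb E[\bar L^2]\le\cosh(k^{-1/2})^k\le\sqrt e$. By validity and the Cauchy–Schwarz inequality,

$$
(1-\alpha)^2\le\big(\mathbb E[\bar L\,1\{0\in\widetilde{CI}\}]\big)^2\le\sqrt e\;\mathbb P(0\in\widetilde{CI}).\qquad∎
$$
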